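# On the Age of Information of Feedback-Free Random Access with Interference Cancellation and a Common Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ devices that receive Bernoulli sensor readings at total rate $\lambda$ per slot and report them over a collision channel with erasures and no feedback. The devices share a slot counter, and the gateway performs ideal successive interference cancellation. We study the excess age, that is, the average age of information (AoI) at the gateway minus its value over a perfect link. For $1/2\le\lambda\le1$ and any fixed erasure probability below one, we prove that its minimum over all transmission policies has order $D=\min\{(1-\lambda)^{-2},\sqrt n\}$, up to a factor $\ln^2(2D)$. Blind retransmissions thus keep the excess age bounded in $n$ at every load below one, whereas it is at least $n-1$ for slotted ALOHA with fresh and stale access probabilities and no cancellation. The construction also delivers every packet of a Poisson stream of any rate below one, with bounded mean delay and without acknowledgments.

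## I. Introduction

Age of information measures how outdated a gateway's knowledge of a remote process is [1]. Its behavior under random access has been studied both without feedback [2] and with it [3]. The first case matters for transmit-only devices, which never learn whether a packet has arrived.

Munari [4] asked whether such a device should send a reading more than once when it cannot generate fresh readings at will. He optimized slotted ALOHA with separate access probabilities for fresh and stale packets, and found that retransmissions help only under erasures and sporadic traffic. Every policy in this family leaves the gateway at least $n-1$ slots behind the sensors on average (see Sec. II). Recently, Zhu *et al.* [5] optimized a general class of feedback-free backoff rules for generate-at-will traffic, obtaining an AoI of about $2.156\,n$ without erasures.

In those models a stale copy disturbs other devices as much as a fresh one does. A gateway that has already decoded the reading can, however, subtract the copy. Such successive interference cancellation (SIC) underlies irregular repetition slotted ALOHA [6], whose throughput approaches one as the frame length grows [7]. Spatially coupled [8] and frame-asynchronous [9] versions have been analyzed, as have erasures [10] and AoI [11]. These results do not give a lag that is bounded in $n$. A fixed frame length loses a fixed fraction of the readings, each loss costs order $n$ slots, and longer frames add delay. Protocols that deliver every packet have relied on feedback. Examples are a protocol with acknowledgments and a common clock for rates below $1/e$ [12], and a tree algorithm with SIC for rates up to about $0.693$ [13].

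We ask how close the gateway can stay to the sensors with retransmissions and cancellation alone. Assuming ideal SIC and a common slot counter, we show that a bounded lag is possible at every load $\lambda<1$. We also determine the optimal lag near full load up to logarithmic factors. It grows as $(1-\lambda)^{-2}$ until it reaches $\sqrt n$. A scheduler that sees all arrivals has a lag of order at most $(1-\lambda)^{-1}$ on an erasure-free channel, so the inverse square is a cost of uncoordinated access.

In our protocol, the access probability of a packet *increases exponentially* as the packet grows older. This is a form of spatial coupling [8], with a profile reminiscent of the power allocation in [14]. Its decoding process splits exactly into two independent point processes. The analysis borrows the notion of a ripple from [15] and the use of exponential clocks from [16]. Rare failures are repaired by a hierarchy of reserved slots adapted from [12]. The converse shows that a policy which decodes quickly must waste slots. It combines a rank count with a genie and a change of measure, in the spirit of the fixed-delay bounds in [17].

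## II. System Model and Preliminaries

We take the traffic and channel models from [4]. At the start of each slot, each of $n$ sensors independently produces a reading with probability $\alpha$. The load is $\lambda=n\alpha>0$. Operation starts in slot $0$. The arrival processes extend into the past, and earlier readings are known to the gateway. In each slot a device may send one of its readings. Each transmission is independently erased with probability $\varepsilon<1$, in which case it contributes nothing to the received signal.

*Policies:* A device's decision may depend on its identity, the slot number, its own arrival times so far, and private or common randomness independent of arrivals and erasures. Memory is unrestricted. A device observes neither the channel nor the gateway.

*Gateway:* We adopt the usual ideal SIC model [6], [10]. The gateway stores the received slots. When a slot contains exactly one unerased packet that is still undecoded, that packet is decoded, and all its past and future copies are cancelled. Copies can be located from a seed in the header. We will use the following *monotonicity*: deleting a packet with all its copies never delays the decoding of another packet.

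*Excess age:* Let $\sigma_i(t)$ be the time stamp of the latest reading of sensor $i$ in slot $t$. Let $\tau_i(t)$ be the latest time stamp from that sensor decoded by the end of slot $t$. Define

$$
\mathcal E_t=\frac1n\sum_{i=1}^n\mathbb E[\sigma_i(t)-\tau_i(t)],\qquad
\mathcal E=\limsup_{N\to\infty}\frac1N\sum_{t<N}\mathcal E_t .
$$

With the saw-tooth convention of [4], the average AoI is

$$
\bar\Delta=\frac1\alpha+\frac12+\mathcal E .
$$

The first two terms are the AoI over a perfect link. We write $\mathcal E^*$ for the infimum of $\mathcal E$ over all policies.

*Benchmark:* Consider a policy of [4], without cancellation, with overall access probability $\nu$ and fresh access probability $\pi_{\mathsf f}$. The AoI formula derived there reads

$$
\mathcal E=\frac{1/\omega-\pi_{\mathsf f}}{\nu},\qquad \omega=(1-\varepsilon)[1-\nu(1-\varepsilon)]^{n-1}. \tag{1}
$$

Since $1/\omega\ge1+(n-1)\nu$, this is at least $n-1$.

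*Notation:* The constant $C_\varepsilon$ and the constants in $O(\cdot)$ depend only on $\varepsilon$. The delay of a packet is the index of the slot in which it is decoded minus that of the slot in which it was born.

*Main results:* Both statements assume ideal SIC, a common slot counter and no feedback.

**Theorem 1.** *Fix $\varepsilon\in[0,1)$. For $\lambda\le1$ let $D=\min\{(1-\lambda)^{-2},\sqrt n\}$, with $D=\sqrt n$ at $\lambda=1$. For every $n$:*

*(a) If $\lambda\le1$, then $\mathcal E^*\le C_\varepsilon D\ln^2(2D)$. This is achieved by identical devices that each store a single packet.*

*(b) If $1/2\le\lambda\le1$, then $\mathcal E^*\ge cD-1$, where $c>0$ is an absolute constant.*

*(c) If $\lambda>1$, then $\mathcal E^*\ge n(1-1/\lambda)^2/(2\lambda)$.*

**Theorem 2.** *Fix $\varepsilon\in[0,1)$ and $\lambda<1$. Suppose that the numbers of new packets per slot are i.i.d. Poisson with mean $\lambda$, and that each packet has its own transmitter. There is a protocol under which every packet is decoded almost surely. The mean delay of a packet born in any given slot, and the mean number of undecoded packets at any time, are at most*

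$$
C_\varepsilon(1-\lambda)^{-2}\ln^2\frac{2}{1-\lambda}.
$$

*During its first $t$ slots, a packet is sent $O(\ln^2\frac2{1-\lambda}+\ln t)$ times on average.*

## III. Delay Analysis under Poisson Traffic

Throughout this section, $1/\delta$ is an integer, $\delta\le\delta_0$ for a sufficiently small $\delta_0=\delta_0(\varepsilon)$, and the arrival rate is at most $1-\delta$. Set

$$
\Lambda=\lceil50\ln(1/\delta)\rceil,\quad W=2^{14}\Lambda\delta^{-2},\quad G=3\Lambda W,\quad F=8G/\delta,
$$

together with $\rho=1-\delta/2$ and $G'=W\ln(11\Lambda^2)$. Then $G'+1\le G$ and $\delta^{-3}\le F\le\delta^{-4}$. The delay will be of order $G=O(\delta^{-2}\ln^2(1/\delta))$.

*The ramp:* Define

$$
p(x)=\begin{cases}1-\exp\!\big(-e^{x/W}/(\rho W)\big),&-G\le x\le G',\\ 0,&\text{otherwise.}\end{cases}
$$

For small $\delta$ we have $p(x)\le11\Lambda^2/(\rho W)\le1-\varepsilon$. Also, $\sum_{t\in\mathbb Z}p(t-u)=O(\Lambda^2)$ for every real $u$.

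**Lemma 1.** *Let packet positions form a Poisson process of intensity at most $\rho$ on $[0,F]$. Let the packet at $u$ be present in slot $t\in\mathbb Z$ with probability $p(t-u)$, independently over all pairs. With probability at least $1-\delta^{40}$, SIC decodes every packet $u$ from the slots $t\le u+G'$.*

The idea is to measure progress by the logarithm of the total weight of the undecoded packets. On this scale, slots become decodable at rate one, while packets use them up at rate $\rho<1$.

*Proof.* **Step 1: padding.** Put

$$
a_t=\frac{e^{t/W}}{\rho W},\qquad b_u=e^{-u/W},\qquad A_0=e^{-\Lambda}.
$$

Let $\mathcal P$ be a Poisson process on $\mathbb R$ with intensity $\rho e^{-A_0b_u}$. Since $b_u\le1$ on $[0,F]$, we can couple $\mathcal P$ to contain the given packets, except with probability at most $Fe^{-\Lambda}$. Almost surely $\sum_{u\in\mathcal P}b_u<\infty$.

Give each $u\in\mathcal P$ a segment of length $b_u$. Each slot $t$ throws an independent Poisson process of rate $a_t$ on the disjoint union of these segments. Declare $u$ present in $t$ if its segment is hit, which has probability $1-e^{-a_tb_u}$. Deleting the extra packets and the incidences with $t-u\notin[-G,G']$ gives the model of the lemma. We postpone these deletions to Step 6.

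**Step 2: a restricted decoder.** We decode one packet per step. Before step $i$, let $U_i$ be the set of undecoded packets, and put

$$
B_i=\sum_{u\in U_i}b_u,\qquad z_i=W\ln(\rho W/B_i).
$$

When a packet is decoded at step $i$, identify its segment with $(B_{i+1},B_i]$. Also give each slot $t$ independent dummy points of rate $a_t$ on $(B_1,\infty)$.

A slot is *released* once it has at most one point on the segments of $U_i$. For such a slot, let $\xi_t$ be its second lowest point, where a point on $U_i$ counts as lowest. Thus $\xi_t>B_i$, and its value does not change afterwards. Put

$$
r_t=W\ln(\rho W/\xi_t),\qquad h=\delta W/4 .
$$

A slot is *available* at step $i$ if it has exactly one point on $U_i$ and $r_t>z_i-h$. The decoder uses the available slot $t_i$ with the smallest $r_t$, and decodes the packet $u_i$ that carries its point. It stalls if no slot is available.

**Step 3: an equivalent description.** Given $\mathcal P$, generate two independent families.

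- Packet $u$ receives a clock $A_u$, equal to $A_0$ plus an independent exponential variable of rate $b_u$. List the packets as $u_1,u_2,\dots$ by increasing clock, and define $B_i$ and $z_i$ from this order.
- Slot $t$ receives an independent Poisson process of rate $a_t$ on $(0,\infty)$, with two lowest points $\xi_t'<\xi_t$. Define $r_t$ from $\xi_t$ as before.

Here a slot is available at step $i$ if it is unused, $\xi'_t\le B_i<\xi_t$, and $r_t>z_i-h$. Step $i$ pairs $u_i$ with the available slot $t_i$ of smallest $r_t$.

We claim that the sequence $(u_i,t_i)$, up to a stall, has the same law in both descriptions. Call the segments of $U_i$, respectively the interval $(0,B_i]$, the remaining region. At each step, reveal only the previous pairs, whether each unused slot has zero, one or at least two points in the remaining region, and $\xi_t$ for the released slots.

By induction, given these data, the points of the unused slots in the remaining region form independent Poisson processes, each conditioned only on its revealed count class. In the first description, the point of the chosen slot is therefore uniform. It selects packet $u$ with probability $b_u/B_i$, independently of the other slots. In the second description, the next packet has the same law because the clocks are memoryless. Given that packet, both descriptions remove a part of length $b_u$ from a region of length $B_i$. The newly revealed data then have the same law. They constrain the points in the new remaining region only through their count classes, which completes the induction.

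We work with the second description from now on.

**Step 4: typical behavior.** Put $y_u=W\ln A_u$, $Q_u=A_ub_u$ and $\Gamma_t=a_t\xi_t$. Then

$$
y_u=u+W\ln Q_u,\qquad r_t=t-W\ln\Gamma_t. \tag{2}
$$

The pairs $(A_u,b_u)$ form a Poisson process with intensity $\rho We^{-Ab}\,dA\,db$ on $A>A_0$, $b>0$. By a change of variables, the $y_u$ form a Poisson process of rate $\rho$ on $(-\Lambda W,\infty)$, and the $Q_u$ are independent unit exponential marks.

Let $B(y)=\sum_{y_u\ge y}b_u$ and $z(y)=W\ln(\rho W/B(y))$. The function $z$ is nondecreasing, and $z_i=z(y_{u_i})$. For $y\ge-\Lambda W$ and $\theta\ge0$,

$$
\mathbb E\,e^{-\theta e^{y/W}B(y)}
=\exp\Big(-\rho\int_0^\infty\frac{\theta e^{-x/W}}{1+\theta e^{-x/W}}\,dx\Big)=(1+\theta)^{-\rho W}.
$$

Hence $e^{y/W}B(y)$ is gamma distributed with shape $\rho W$.

The $\Gamma_t$ are i.i.d. gamma variables of shape two. The ratio $\xi'_t/\xi_t$ is uniform on $(0,1)$ and independent of $\Gamma_t$. Call slot $t$ *durable* if this ratio is at most $e^{-h/W}$, which has probability $e^{-\delta/4}\ge1-\delta/4$. An unused durable slot is available whenever $r_t<z_i<r_t+h$.

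Let $I=[-2G,F+G]$ and $\kappa=1-3\delta/8$. Except with probability $O(F^2e^{-\Lambda})$, the following hold.

1. We have $|z(y)-y|\le h/8$ for all $y\in[-\Lambda W,F+G]$.
2. Every subinterval of $I$, of length $\ell$ say, contains at most $\kappa\ell+h/8$ points $y_u$, and at least $\kappa\ell-h/8$ points $r_t$ of durable slots.
3. All $Q_u$ with $y_u\in I$, and all $\Gamma_t$ with $r_t\in I$, lie in $[e^{-\Lambda},2\Lambda]$.
4. Every packet $u\in[0,F]$ has $y_u\le F+G/2$.

For property 1, a gamma variable $\Gamma$ of shape $k$ satisfies the Chernoff bound

$$
\mathbb P\{|\ln(\Gamma/k)|>x\}\le2e^{-kx^2/3},\qquad 0\le x\le1.
$$

With $k=\rho W\ge3W/4$ and $x=\delta/64$, we get $|z(y)-y|\le h/16$ except with probability $2e^{-\Lambda}$. Take a union bound over integers $y$ and use the monotonicity of $z$.

For property 2, first take integer endpoints. The packet count is Poisson with mean at most $\rho\ell$. The durable count is a sum of independent indicators. By (2) its mean is $e^{-\delta/4}\ell$, because every translate of a half-open interval of integer length $\ell$ contains $\ell$ integers. For either count, Chernoff's inequality bounds the probability of a one-sided deviation $\theta\ell+x$ from the mean by $e^{-\theta x}$, for $0\le\theta\le1$. Choosing $\theta=\delta/8$ and $x=h/16$ gives $e^{-32\Lambda}$. There are $O(F^2)$ such intervals, and rounding general endpoints changes the length by at most $2\le h/16$.

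For property 3, the expected number of exceptions is $O(Fe^{-\Lambda})$. For property 4, an exception requires $Q_u>e^{3\Lambda/2}$, whereas for a given $u\ge0$, $Q_u$ is at most one plus a unit exponential variable.

**Step 5: the decoder does not stall.** Assume properties 1–4, and suppose that the decoder stalls at a step $i$ with $y_{u_i}\le F+G/2$.

Let $r$ be the largest value $r_t<z_i$ among the unused durable slots. It exists and is at least $-2G$. Indeed, property 2 gives a durable slot with $r_t\in[-2G,-G]$, and by property 1 this slot is never available. Since the decoder has stalled, $\ell:=z_i-r\ge h$.

Every durable slot with $r_t\in(r,z_i)$ was used at some step $k<i$, and then $z_k>r_t>r$. If $z_k<r+h$, the slot with value $r$ would have been available and preferred. Therefore $z_k\in[r+h,z_i]$, and property 1 gives

$$
y_{u_k}\in[r+7h/8,\ z_i+h/8].
$$

Different slots are used at different steps, so property 2 yields

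$$
\kappa\ell-h/8\le\kappa(\ell-3h/4)+h/8 .
$$

This forces $\kappa\le1/3$, a contradiction. By property 4, all packets in $[0,F]$ are decoded.

**Step 6: truncation.** Consider a step with $y_{u_i}\le F+G/2$. We have $|r_{t_i}-y_{u_i}|\le9h/8\le W$. By (2) and property 3,

$$
-G\le-(2\Lambda+1)W\le t_i-u_i\le W+2W\ln(2\Lambda)\le G'.
$$

Similarly, for all $k\le i$,

$$
t_k\le y_{u_k}+W+W\ln(2\Lambda)\le y_{u_i}+W+W\ln(2\Lambda)\le u_i+G'.
$$

So the decoder recovers all packets in $[0,F]$, and until it has done so, $t_i-u_i\in[-G,G']$ and $\max_{k\le i}t_k\le u_i+G'$. This event depends only on $\mathcal P$ and the pairs $(u_i,t_i)$. It therefore has the same probability in the first description.

There, slot $t_i$ contains $u_i$ and otherwise only packets among $u_1,\dots,u_{i-1}$. The deletions of Step 1 keep the incidence $(u_i,t_i)$ for every original packet, so the decoding order remains valid. The total failure probability is $O(F^2e^{-\Lambda})=O(\delta^{42})$, which is at most $\delta^{40}$ for small $\delta$. ∎

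*Frames:* Divide time into frames of $F$ slots. A packet born in slot $kF+s$, with $0\le s<F$, draws $V$ uniformly from $[0,1)$ and takes the position

$$
u=(1-\delta/2)(s+V)\in[0,F-4G).
$$

For each integer $t$, it is sent in slot $kF+5G+t$ independently with probability $p(t-u)/(1-\varepsilon)$. After erasures it is present with probability $p(t-u)$.

Since $s-4G\le u<s+1$, no copy precedes the birth of the packet, and its ramp ends within $6G$ slots of that birth. The ramps of frame $k$ lie in $[kF+4G,(k+1)F+2G)$. Thus different frames do not interfere, and the $2G$ slots in $[kF+2G,kF+4G)$ are *spare*.

The positions are Poisson with intensity at most $(1-\delta)/(1-\delta/2)\le\rho$. Call a frame *good* if the ramp copies suffice to decode all its packets with delay at most $6G$. By Lemma 1, a frame is bad with probability at most $\delta^{40}$.

*Repair levels:* Let $M_0$ be the power of two in $[\delta^{-4},2\delta^{-4})$. Put $L_0=F$ and, for $j\ge1$,

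$$
M_j=M_{j-1}^2,\qquad L_j=M_{j-1}L_{j-1},\qquad R_j=4L_{j-1},\qquad m_j=\Big\lceil\frac{30R_j\ln M_j}{1-\varepsilon}\Big\rceil .
$$

Then $L_j=FM_j/M_0$, so $\sqrt{M_j}\le L_j\le M_j$. A *$j$-block* is an interval of slots $[kL_j,(k+1)L_j)$. The ramps form level zero.

Assign the spare slots of frame $k\ge1$ to level $j$ if $2^{j-1}$ is the largest power of two dividing $k$. Each $j$-block then has $2^{-j}\delta M_{j-1}R_j/16$ slots of level $j$. For small $\delta$ this is at least $m_j$ for all $j\ge1$, because $\delta M_{j-1}\ge M_{j-1}^{3/4}$ and $2^j\ln M_j=O(\ln^2M_{j-1})$.

Every packet born in a $j$-block is sent, independently with probability $1/R_j$, in each of the first $m_j$ level-$j$ slots of the next $j$-block. These transmissions take place whether or not the packet has been decoded. The copies of decoded packets are cancelled by the gateway.

**Lemma 2.** *Add one packet, in a given slot, to Poisson traffic of rate at most $1-\delta$. If levels $0,\dots,J$ are used, its delay $d$ satisfies*

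$$
\mathbb P\{d>2L_J\}\le2M_J^{-4},\qquad\mathbb E\min\{d,2L_J\}\le7G .
$$

*If all levels are used, then $\mathbb E\,d\le7G$.*

*Proof.* By monotonicity, take the rate to be $1-\delta$. First omit the added packet. For $j\ge1$, call a $j$-block good if levels $0,\dots,j$ suffice to decode all its packets. These transmissions finish by the end of the next $j$-block, and their slots contain no packets from other $j$-blocks. Distinct $j$-blocks are therefore bad independently, with a common probability $q_j$.

We show by induction that $q_j\le M_j^{-8}$. For $j=0$ this follows from $\delta^{40}\le M_0^{-8}$. A $j$-block consists of $M_{j-1}$ sub-blocks, and it can be bad only in one of three ways.

- At least three sub-blocks are bad. This has probability at most $(M_{j-1}q_{j-1})^3\le M_j^{-10}$.
- Some sub-block has more than $2L_{j-1}$ packets. This has probability at most $M_{j-1}e^{-L_{j-1}/3}\le M_j^{-10}$.
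- Neither event occurs, so at most $R_j$ packets remain after the lower levels, but level $j$ misses one of them. In each level-$j$ slot, a given remaining packet is the only remaining one present with probability at least $(1-\varepsilon)/(eR_j)$. This case thus has probability at most $R_jM_j^{-30/e}\le M_j^{-10}$.

The sum is at most $M_j^{-8}$.

Now add the packet. If $N$ is the Poisson count in its slot, the law of $N+1$ has density $N/(1-\delta)$ with respect to the law of $N$. This density has second moment at most $4$. By Cauchy–Schwarz, the $j$-block of the added packet is bad with probability at most $2M_j^{-4}$. For every level $j$ in use, it follows that

$$
\mathbb P\{d>6G\}\le2M_0^{-4},\qquad\mathbb P\{d>2L_j\}\le2M_j^{-4}. \tag{3}
$$

Summing the tail bounds both expectations by $6G+\sum_{j\ge1}4L_jM_{j-1}^{-4}\le7G$. ∎

*Proof of Theorem 2.* Let $\delta$ be the largest reciprocal of an integer not exceeding $\min\{\delta_0,1-\lambda\}$, and use all levels. A packet of a Poisson stream sees the other packets as Poisson traffic, so Lemma 2 gives almost sure decoding and the delay bound. The bounds (3) do not depend on the birth slot. Summing them over past slots bounds the mean number of undecoded packets by $7G$.

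The ramp costs $O(\Lambda^2)$ transmissions on average. During the first $t$ slots of a packet, level $j$ costs at most $\min\{m_j,t\}/R_j$. The levels with $L_{j-1}\ge t$ contribute $O(1)$ in total. For the others, $\ln M_j\le4\ln t$. Since $\ln M_j$ doubles with $j$, they contribute $O(\ln t)$. ∎

## IV. Minimum AoI over All Access Policies

### A. Upper bound

We prove Theorem 1(a). For $n$ below any fixed $n_0(\varepsilon)$, let every device send its latest reading with probability $1/n$ in each slot. By (1), $\mathcal E\le en/(1-\varepsilon)$, which suffices. We may therefore assume that $n$ is large.

*Admission rule:* A device *admits* a reading if its sensor produced none in the preceding $H$ slots, and ignores it otherwise. Admitted readings follow the protocol of Sec. III with levels $0,\dots,J$, where $J$ is the least index with $M_J^4\ge1/\alpha$. We will choose $\delta$ and $H$ so that

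$$
4L_J\le H\le1/\alpha,\qquad\lambda e^{-\alpha H/2}\le1-\delta. \tag{4}
$$

A packet finishes its transmissions within $2L_J$ slots, before the next admission. One stored packet is thus enough.

Put $\alpha'=\alpha(1-\alpha)^H$. In a $J$-block, each device admits at most one reading. It does so with probability $\alpha'L_J$, in a uniform slot, independently of the other devices. This reading can be realized as a uniformly chosen point, if there is one, of a Poisson stream with rate per slot

$$
-\frac{\ln(1-\alpha'L_J)}{L_J}\le\frac{\alpha e^{-\alpha H}}{1-\alpha L_J}\le\alpha e^{-\alpha H/2}.
$$

By (4) and monotonicity, Lemma 2 applies to each admitted reading of a tagged device, conditionally on the entire arrival process of that device. Call such a reading *lost* if its delay exceeds $2L_J$. This has conditional probability at most $q:=2\alpha\le1/2$.

*From delay to age:* For a reading of the tagged device born in slot $s$, let $X$ be the time since the previous reading. Let $T$ be the time until this reading or a later one is decoded. The difference $\sigma(t)-\tau(t)$ is the sum of $X$ over the readings with $\tau(t)<s\le t$. Hence

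$$
\mathcal E\le\alpha\sup_s\mathbb E[XT\mid\text{a reading is born in slot }s]. \tag{5}
$$

Let $s_1<s_2<\cdots$ be the admission times from $s$ onwards, so that $s_1=s$ exactly when $X>H$. The fate of an admitted reading depends only on the arrivals in its $J$-block and the preceding $H$ slots, and on the coins and erasures of that block's packets. For $s_1,s_3,s_5,\dots$ these time ranges are disjoint. Their fates are therefore independent given the tagged arrivals. Waiting for the first of them that is not lost gives

$$
\mathbb E[T\mid\text{tagged arrivals}]\le(s_1-s)+\frac{7G}{1-q}+\sum_{k\ge1}q^k(s_{2k+1}-s_{2k-1}).
$$

By Wald's identity, the mean time from any reading to the next admitted one is $1/\alpha'\le4/\alpha$. Thus

$$
\mathbb E[T\mid X]\le\frac4\alpha\mathbf 1\{X\le H\}+14G+32 .
$$

Since $\mathbb EX=1/\alpha$ and $\mathbb E[X\mathbf 1\{X\le H\}]\le\alpha H^2$, (5) gives

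$$
\mathcal E\le4\alpha H^2+15G. \tag{6}
$$

*Choice of parameters:* Let $\delta$ be the largest reciprocal of an integer not exceeding

$$
\min\big\{\delta_0,\ \max\{1-\lambda,\ n^{-1/4}\sqrt{\ln n}\}\big\}.
$$

Then $\delta^{-2}=O(D)$, so $G=O(D\ln^2(2D))$. The definition of $J$ gives $L_J\le\max\{F,\alpha^{-1/2}\}$. Moreover, $\delta^{-4}\Lambda^2=O(n)$, so

$$
\alpha F^2=O(\delta^{-6}\Lambda^4/n)=O(G).
$$

If $\lambda\le1-\delta$, take $H=4L_J$. Otherwise take $H=\max\{4L_J,\lceil4\delta/\alpha\rceil\}$. In the latter case, $\lambda\ge1/2$ and $\delta\le n^{-1/4}\sqrt{\ln n}$, so $\delta^2/\alpha\le2\delta^{-2}\ln^2n=O(G)$.

In both cases $\alpha H^2=O(G)$ and $\lambda e^{-\alpha H/2}\le1-\delta$. Also, $(\alpha H)^2=O(G/n)\le1$ for large $n$. Thus (4) holds, and (6) proves Theorem 1(a). ∎

### B. Lower bound

Fix any policy with $\mathcal E<\infty$. We first show that a small excess age forces fast decoding and few losses. We then show that fast decoding wastes slots.

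*From age to decoding probabilities:* If $X$ is geometric with parameter $\alpha$, then $\mathbb P\{X\le x\}\le\alpha x$. For any event $\mathcal A$, it follows that

$$
\mathbb E[X\mathbf 1_{\mathcal A}]\ge\int_0^\infty(\mathbb P\{\mathcal A\}-\alpha x)_+\,dx=\frac{\mathbb P\{\mathcal A\}^2}{2\alpha}. \tag{7}
$$

Fix a window length $w$. A device is *active* in a window if it receives a reading there, which has probability $\beta=1-(1-\alpha)^w$. Let $\varphi_t$ be the average over devices of $\mathbb P\{\tau_i(t)<\sigma_i(t)\}$. Let $\psi_t$ be the same average with each probability conditioned on device $i$ being active in $(t-w,t]$.

The gap preceding the latest reading is geometric and independent of $\sigma_i(t)$. If that reading is undecoded, then $\sigma_i(t)-\tau_i(t)$ is at least this gap. By (7) and Jensen's inequality,

$$
\varphi_t\le\sqrt{2\alpha\mathcal E_t},\qquad\psi_t\le\sqrt{2\alpha\mathcal E_t/\beta}. \tag{8}
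$$

*Counting dimensions:* Associate a distinct basis vector with each reading born from slot $0$ onwards, and the zero vector with earlier readings. Associate with each slot the sum of the vectors of its unerased packets. A decoded reading lies in the span of the slots received so far.

Let $K_t$ be the span of the slots up to $t$ and of all readings that have been superseded by a newer reading of the same sensor by slot $t$. This is the knowledge of a gateway to which a genie reveals superseded readings. Its dimension is at most the number of readings in $[0,t]$, and at least that number minus $n$.

Choose an offset $t_0\in\{0,\dots,w-1\}$, put $t_k=t_0+kw$, and call $(t_{k-1},t_k]$ window $k$. Define its *waste* $Z_k\ge0$ as $w$ minus the rank of its slots modulo $K_{t_{k-1}}$. Let $V_k$ count the readings that are superseded in this window while still undecoded. Then

$$
\dim K_{t_k}-\dim K_{t_{k-1}}\le w-Z_k+V_k .
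$$

Arrivals are independent of the past, so $\mathbb EV_k=\lambda\sum_{t=t_{k-1}}^{t_k-1}\varphi_t$. Sum over $k\le N$, take expectations and apply (8). As $N\to\infty$, uniformly in the offset,

$$
\frac1{Nw}\sum_{k=1}^N\mathbb EZ_k\le1-\lambda+\lambda\sqrt{2\alpha\mathcal E}+o(1). \tag{9}
$$

The left side is nonnegative, which proves Theorem 1(c).

*Fast decoding wastes slots:* Call a device *clean* in window $k$ if its latest reading at $t_{k-1}$ is known to the gateway by then. Let $P_k$ be the number of clean devices with a reading that is both born and decoded in window $k$.

**Lemma 3.** *If $\lambda\le1$ and $\beta\le1/2$, then*

$$
\mathbb EZ_k\ge\frac{\sqrt w}{15}\Big(\frac{\mathbb EP_k}{w}\Big)^3 .
$$

*Proof.* Condition on the history up to $t_{k-1}$ and on the randomness of the policy. Since there is no feedback, the devices now behave independently during the window. For each clean device, draw an activity indicator with mean $\beta$. Independently, draw the arrivals and erasures that it will have if it is active. Let $S$ be the set of active clean devices, and write $Z(S)$ for the waste.

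All earlier readings of a clean device lie in $K_{t_{k-1}}$. Modulo this space, removing a device from $S$ deletes the coordinates of its new readings and changes nothing else. This deletion is a projection of the span of the slots. Its kernel contains the basis vector of every deleted reading that had been decoded.

Form $S'$ by removing each member of $S$ independently with probability $\eta=w^{-1/2}$. Let $Y$ count the removed devices among the $P_k$ devices defined above. The rank falls by at least $Y$, so $Z(S')\ge Y$.

The indicators of $S'$ are independent with mean $\beta(1-\eta)$, and they are independent of the other draws. The likelihood ratio of $S'$ with respect to $S$ has second moment at most

$$
\Big(1+\frac{\beta\eta^2}{1-\beta}\Big)^n\le e^{2n\beta/w}\le e^2,
$$

where we used $n\beta\le\lambda w\le w$. Removing the conditioning and applying Cauchy–Schwarz,

$$
(\mathbb E\sqrt Y)^2\le\big(\mathbb E\sqrt{Z(S')}\big)^2\le e^2\,\mathbb EZ_k .
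$$

We have $\mathbb EY=\eta\,\mathbb EP_k$. Also, $Y$ is dominated by a binomial variable of mean $n\beta\eta\le\sqrt w$, so $\mathbb EY^2\le2w$. Hölder's inequality gives

$$
(\mathbb E\sqrt Y)^2\ge\frac{(\mathbb EY)^3}{\mathbb EY^2}\ge\frac{(\mathbb EP_k)^3}{2w^{5/2}}.
$$

The claim follows because $2e^2<15$. ∎

*Proof of Theorem 1(b).* Put $x=\mathcal E+1$ and $w=\lceil64x\rceil\le65x$. If $w>n/2$, then $x\ge n/130\ge D/130$ and we are done. Otherwise $\alpha w\le1/2$, so $3\alpha w/4\le\beta\le1/2$ and $n\beta\ge3w/8$.

An active device is counted in $P_k$ if it is clean and its latest reading at $t_k$ is decoded. Activity is independent of being clean, so

$$
\mathbb EP_k\ge n\beta\,(1-\varphi_{t_{k-1}}-\psi_{t_k}).
$$

For every large $N$, averaging over offsets provides one with $\sum_{k=0}^N\mathcal E_{t_k}\le Nx$. By (8), the averages of $\varphi_{t_{k-1}}$ and of $\psi_{t_k}$ over $1\le k\le N$ are then each at most $\sqrt{8x/(3w)}<1/4$. The average of $\mathbb EP_k/w$ is therefore at least $3/16$.

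Lemma 3, Jensen's inequality and (9) now give

$$
\frac{(3/16)^3}{15\sqrt{65x}}\le(1-\lambda)+\sqrt{2x/n}.
$$

One of the two terms on the right is at least half of the left side. Hence $x\ge c(1-\lambda)^{-2}$ or $x\ge c\sqrt n$, for an absolute constant $c>0$. ∎

## V. Discussion

*Observation 1:* The value of retransmissions depends on the receiver. In the family of [4], they never help when $\varepsilon=0$. With cancellation and a common clock, they bring the excess age to $O(1)$ at every fixed $\lambda<1$. At $\lambda=1$ the optimum is $n^{1/2+o(1)}$, and at fixed $\lambda>1$ it is at least linear in $n$. Erasures change neither the threshold nor these exponents, because the devices compensate by transmitting more often.

*Observation 2:* The inverse square does not come from queueing. Take $\varepsilon=0$ and a scheduler that sees all arrivals and serves them in order. Its mean backlog is at most $\lambda^2/(2(1-\lambda))$. Conditioning on $X$ in (5) adds at most one packet, and other arrivals in the same slot add at most one on average. Its excess age is thus at most $2+1/(2(1-\lambda))$.

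Nor does the inverse square come from iterative decoding. The converse uses only that a decoded reading lies in the span of the received slots. It therefore also holds for a gateway that solves the full linear system.

*Observation 3:* The trade-off between throughput and AoI found in [4] vanishes asymptotically in this model. By (8), the long-run fraction of readings superseded before they are decoded is at most $\sqrt{2\alpha\mathcal E}$. For $\lambda\le1$, the policy of Theorem 1(a) therefore delivers $\lambda(1-o(1))$ distinct readings per slot as $n\to\infty$.

*Observation 4:* The results describe orders of growth. The constants in the construction are large, and a factor $\ln^2(2D)$ separates the bounds. The upper bounds need perfect cancellation of high-order collisions. They also use the common clock to restart the ramps and to place the repair slots. Without a clock or cancellation, all backoff protocols are unstable even with acknowledgments [18]. We do not know whether cancellation permits a bounded excess age without a clock.

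## VI. Conclusions

For feedback-free random access with ideal SIC and a common slot counter, we determined the minimum excess age up to logarithmic factors at all loads between $1/2$ and $1$. An exponentially increasing access probability, supported by sparse repair slots, keeps the excess age bounded in the number of devices at every load below one. The same construction delivers all packets of Poisson traffic at any such load with bounded mean delay. A rank argument shows that no feedback-free policy can improve on the order $\min\{(1-\lambda)^{-2},\sqrt n\}$ near full load.

## References

[1] R. D. Yates, Y. Sun, D. R. Brown, S. K. Kaul, E. Modiano, and S. Ulukus, "Age of information: An introduction and survey," *IEEE J. Sel. Areas Commun.*, 2021.

[2] S. K. Kaul and R. D. Yates, "Status updates over unreliable multiaccess channels," arXiv:1705.02521, 2017.

[3] X. Chen, K. Gatsis, H. Hassani, and S. Saeedi Bidokhti, "Age of information in random access channels," *IEEE Trans. Inf. Theory*, 2022.

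[4] A. Munari, "On the value of retransmissions for age of information in random access networks without feedback," arXiv:2205.15077, 2022.

[5] Y. Zhu, Y. Lin, Y.-H. Lo, K. W. Shum, and Y. Zhang, "Age of information in random access channels without feedback," arXiv:2612.03090, 2026.

[6] G. Liva, "Graph-based analysis and optimization of contention resolution diversity slotted ALOHA," *IEEE Trans. Commun.*, 2011.

[7] K. R. Narayanan and H. D. Pfister, "Iterative collision resolution for slotted ALOHA: An optimal uncoordinated transmission policy," in *Proc. ISTC*, 2012.

[8] G. Liva, E. Paolini, M. Lentmaier, and M. Chiani, "Spatially-coupled random access on graphs," arXiv:1205.3317, 2012.

[9] E. Sandgren, A. Graell i Amat, and F. Brännström, "On frame asynchronous coded slotted ALOHA: Asymptotic, finite length, and delay analysis," arXiv:1606.03242, 2016.

[10] Z. Sun, Y. Xie, J. Yuan, and T. Yang, "Coded slotted ALOHA for erasure channels: Design and throughput analysis," *IEEE Trans. Commun.*, 2017.

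[11] A. Munari, "Modern random access: An age of information perspective on irregular repetition slotted ALOHA," *IEEE Trans. Commun.*, 2021.

[12] L. A. Goldberg, P. D. MacKenzie, M. Paterson, and A. Srinivasan, "Contention resolution with constant expected delay," *J. ACM*, 2000.

[13] Y. Yu and G. B. Giannakis, "High-throughput random access using successive interference cancellation in a tree algorithm," *IEEE Trans. Inf. Theory*, 2007.

[14] A. Joseph and A. R. Barron, "Fast sparse superposition codes have near exponential error probability for $R<C$," *IEEE Trans. Inf. Theory*, 2014.

[15] M. Luby, "LT codes," in *Proc. IEEE FOCS*, 2002.

[16] S. Janson and M. J. Luczak, "A simple solution to the $k$-core problem," *Random Struct. Algorithms*, 2007.

[17] A. Sahai, "Why do block length and delay behave differently if feedback is present?" *IEEE Trans. Inf. Theory*, 2008.

[18] L. A. Goldberg and J. Lapinskas, "The instability of all backoff protocols," arXiv:2602.21315, 2026.
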